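\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{K_{\mathsf{asym}}}
\newcommand{\op}[1]{\|#1\|_{\mathsf{op}}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}

\title{The Threshold for Linear Convergence\\ in Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum neural network (QNN) labels a quantum state by running a trainable circuit on it and measuring the output. You, Chakrabarti, Chen and Wu showed that over-parameterized QNNs converge linearly, provided that a time-varying kernel stays uniformly positive definite during training. They left open when this happens for more than one sample. We remove the hypothesis. For an arbitrary training set, a Pauli measurement scaled by $\gamma$, and one ancilla qubit, we prove that unregularized gradient flow on a sufficiently deep random circuit converges to the global minimum with high probability. A semidefinite program in the data determines a threshold $\gamma_*$. For all but finitely many $\gamma>\gamma_*$ the kernel bound holds and the convergence is linear, while for every $\gamma\le\gamma_*$ the kernel bound fails. The result extends to measurements with any spectrum whose extreme eigenspaces are large enough. For classification with an unscaled Pauli measurement, we show that the known $\Omega(1/t^2)$ lower bound on the loss has the right order, and we find the exact constant.
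\end{abstract}

\section{Introduction}
A quantum neural network consists of a circuit $U(\theta)$ with $p$ real parameters, acting on a $d$-dimensional Hilbert space, followed by a measurement. It is trained on $m$ labeled states by following the gradient of the mean square loss $L$. Since this loss is not convex, it is unclear whether training reaches a global minimum, and how fast.

\paragraph{Tangent kernels and their failure}
Wide classical networks converge linearly because their tangent kernel hardly moves \cite{JGH}. You, Chakrabarti, Chen and Wu \cite{YCCW} showed that QNNs behave differently. With a Pauli measurement and labels $\pm1$, the loss is $\Omega(1/t^2)$ (their Theorem 3.2). As $p\to\infty$, the residual is driven by a kernel $\K(t)$ that keeps changing. Their convergence theorem (Theorem 4.2) gives a linear rate for large $p$ \emph{if} the smallest eigenvalue of $\K(t)$ stays above a constant. They verify this hypothesis for $m=1$, with the measurement scaled by $\gamma>1$. They ask for the condition under which the dynamics converges when $m>1$, and about measurements with richer spectra.

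The hypothesis is hard to check because it depends on the whole trajectory. The loss has saddle points, and $\K$ can be singular even at global minima, however large $\gamma$ is.

\paragraph{Contributions}
We keep the model, ansatz and learning rate of \cite{YCCW}. The states may be mixed and non-orthogonal, and their number is unrestricted. We require that the top and bottom eigenspaces of the measurement be at least as large as the span of the data. For a Pauli measurement, one ancilla qubit guarantees this.

Our main result is Theorem~\ref{thm:main}. Let $\gamma_*$ be the smallest operator norm of an observable that fits the data, and let $p\ge Cd^3\log d$. With high probability, training converges to the global minimum, whatever the scaling $\gamma$. For all but finitely many $\gamma>\gamma_*$ the rate is linear, with no hypothesis on the trajectory and a constant independent of $d$ and $p$. For $\gamma\le\gamma_*$ the hypothesis of \cite{YCCW} is false.

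We then find sharp rates in the two settings examined in \cite{YCCW}. For realizable classification with $\gamma=1$, the loss behaves like $\Gamma/(32mt^2)$, where $\Gamma$ is the value of a convex program (Theorem~\ref{thm:crit}). For orthogonal pure states and every $\gamma>1$, the smallest eigenvalue of $\K(t)$ never falls much below $2(\gamma^2-1)$, even when $m$ is proportional to $d$ (Theorem~\ref{thm:orth}).

\paragraph{Connections to previous works}
The closest later works are by Zhang et al.\ \cite{Z1,Z2}. They describe a transition between exponential and polynomial convergence as the labels cross the edge of the spectrum. Their analysis concerns late times, assumes that a relative meta-kernel becomes constant, and for several samples focuses on orthogonal states. We prove the transition from random initialization and locate it for general data. Other linear rates rest on a frozen kernel or the lazy regime \cite{Liu,MGPD}, on an assumed local smoothness condition \cite{KZ}, or on an assumed Polyak--\L ojasiewicz inequality for losses linear in the predictions \cite{Sri}.

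Several of our ideas have earlier sources. The limiting dynamics is a double-bracket flow \cite{Bro}, and the comparison with it through the operator $\Y$ of Appendix~\ref{app:finite} comes from \cite{YCW,YCCW}. The principle that a convergent flow with a non-degenerate start cannot end at a saddle is familiar from homogeneous models \cite{CB} and full-rank matrix factorization (see \cite{MBB}). That literature also has the integration of commuting updates \cite{Gun}, a $1/t^2$ slowdown \cite{XDD}, and linear rates derived from conserved quantities \cite{ZP}. We use a determinant that is not conserved, and control it by a form of the strict Thom condition \cite{KP}. The normalized loss in Appendix~\ref{app:crit} is modeled on \cite{KMP}.

\section{Preliminaries}
\paragraph{Quantum neural networks}
A training set $\mathcal S=\{(\rho_j,y_j)\}_{j=1}^m$ consists of $d\times d$ density matrices and real labels. The measurement $M_0$ is Hermitian. We normalize its set of eigenvalues $\Lambda$ so that $\min\Lambda=-1$ and $\max\Lambda=1$; adding a multiple of the identity only shifts the labels. For a scaling factor $\gamma>0$, put
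\[
M(\theta)=\gamma\,U(\theta)^\dagger M_0U(\theta),\qquad
r_j=y_j-\tr(\rho_jM),\qquad f=\tfrac12\|r\|^2,\qquad L=f/m .
\]
\begin{definition}[Periodic ansatz \cite{YCCW}]
Let $H\neq0$ be a traceless Hermitian, and let $U_0,\dots,U_p$ be independent and Haar distributed on $SU(d)$. Then
$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0$.
\end{definition}
Training is the gradient flow $\dot\theta=-\eta\nabla L$ with $\eta=\frac mp\frac{d^2-1}{\tr H^2}$, from any fixed $\theta(0)$. All probabilities refer to $U_0,\dots,U_p$.

\paragraph{Asymptotic dynamics}
For $a\in\R^m$ write $\rho(a)=\sum_ja_j\rho_j$. Set $R=\rho(r)$ and $\Omega=[M,R]$. The \emph{asymptotic dynamics} of \cite{YCCW} is $\dot M=[M,\Omega]$. Under it $\dot r=-\K r$, where
\[
(\K)_{jk}=\tr\big(i[M,\rho_j]\,i[M,\rho_k]\big).
\]
We compare $\K$ with the Gram matrix $Q_{jk}=\tr(\rho_j\rho_k)$. If the $\rho_j$ are linearly independent, a bound $\K(t)\succeq cQ$ for all $t$ is exactly the hypothesis of \cite[Theorem 4.2]{YCCW}. Otherwise $\K$ vanishes on $\ker Q$, and this bound is the natural substitute.

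\paragraph{The size of the eigenspaces}
Let $\V$ be the span of the supports of the $\rho_j$, let $n=\dim\V$, and let $\Pi$ project onto $\V$. Throughout, we assume that for a fixed $\nu>0$
\begin{equation}\label{eq:room}
\text{the eigenvalues $1$ and $-1$ of $M_0$ each have multiplicity at least }\max\{n,\nu d\}.
\end{equation}
For a Pauli measurement this says $n\le d/2$, with $\nu=1/2$. It holds for all data once an ancilla qubit in the state $|0\rangle$ is appended. For an observable on $k$ qubits, $k$ ancillas suffice.

\paragraph{The threshold}
With $B$ ranging over the Hermitians on $\V$, define
\[
\gamma_*=\min\{\op B:\tr(\rho_jB)=y_j\text{ for all }j\},\qquad
L^*_\gamma=\min_{\op B\le\gamma}\frac1{2m}\sum_j\big(y_j-\tr(\rho_jB)\big)^2 .
\]
We set $\gamma_*=\infty$ if no $B$ fits the data. No ansatz can have loss below $L^*_\gamma$, and $L_\gamma^*=0$ exactly when $\gamma\ge\gamma_*$.

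\paragraph{Other notations}
Unless called absolute, constants may depend on $\mathcal S$ (viewed as labeled states on $\mathbb C^n$), on $\Lambda,\gamma,\nu$, and on the stated tolerances. They never depend on $d$, $p$, $H$ or $t$. We write $\{X,Y\}=XY+YX$.

\section{Reduced Dynamics of QNNs}\label{sec:red}
We treat a finite circuit as a perturbation of the asymptotic dynamics with small \emph{relative} error. This allows conclusions for all times. The proofs for this section are in Appendix~\ref{app:red}.

\begin{definition}[$\eps$-trajectory]
Let $0\le\eps\le1/2$. An $\eps$-trajectory is a $C^1$ curve of unitary conjugates of $\gamma M_0$ satisfying $\dot M=[M,\Omega+\E]$, where $\E(t)$ is continuous, anti-Hermitian, and $\fro\E\le\eps\fro\Omega$. Its \emph{length} is $\int\fro\Omega\,dt$.
\end{definition}

Let $P_\lambda$ be the spectral projection of $M$ for the eigenvalue $\gamma\lambda$. Define operators on $\V$ by
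\[
G_\lambda=\Pi P_\lambda\Pi,\qquad G_\pm=G_{\pm1},\qquad A=\Pi M\Pi=\gamma\sum_\lambda\lambda G_\lambda .
\]
The tuple $G=(G_\lambda)_{\lambda\in\Lambda}$ lies in the compact convex set $\PP=\{G:G_\lambda\succeq0,\ \sum_\lambda G_\lambda=I\}$, which does not depend on $d$. It determines $A$, $r$ and $R$. We write $\PP_g=\{G\in\PP:G_\pm\succeq gI\}$.

\begin{lemma}[Reduced dynamics]\label{lm:red}
For every $a\in\R^m$,
\begin{equation}\label{eq:K}
a^T\K a=\fro{[M,\rho(a)]}^2=\gamma^2\sum_{\lambda,\lambda'}(\lambda-\lambda')^2\tr\big(G_\lambda\rho(a)G_{\lambda'}\rho(a)\big).
\end{equation}
Along an $\eps$-trajectory, $\dot f\le-(1-\eps)\fro\Omega^2$, $\fro{\dot G_\lambda}\le2\fro\Omega$, and
\begin{equation}\label{eq:G}
\dot G_\lambda=S_\lambda G_\lambda+G_\lambda S_\lambda^\dagger+\Xi_\lambda,\qquad
S_\lambda=(\gamma\lambda-A)R,\qquad\fro{\Xi_\lambda}\le\eps\fro\Omega .
\end{equation}
If $\Lambda=\{\pm1\}$ and $G_-\succ0$, the matrix $Z=G_+G_-^{-1}$ satisfies
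\begin{equation}\label{eq:Z}
\dot Z=2\gamma\{R,Z\}-G_-^{-1}\Xi_{-1}G_-^{-1}.
\end{equation}
\end{lemma}

In particular $\fro\Omega^2=r^T\K r$ is a function of $G$. We call $G$ \emph{critical} if this function vanishes at $G$.

\begin{lemma}[Bounded length]\label{lm:len}
The function $f$ takes finitely many values at critical points. There is a constant $\ell\ge1$ that bounds the length of every $\eps$-trajectory. Along any $\eps$-trajectory defined on $[0,\infty)$, the tuple $G(t)$ converges to a critical point.
\end{lemma}

\begin{lemma}[Finite circuits]\label{lm:fin}
Let $\eps,\delta\in(0,1/2]$, $\ell\ge1$ and $p\ge C_0d^3\ell\eps^{-3}\log\frac{d\ell}{\eps\delta}$, where $C_0$ is absolute. With probability at least $1-\delta$, the curve $M(\theta(t))$ is an $\eps$-trajectory either on $[0,\infty)$ or on an interval $[0,t_*]$ over which its length exceeds $\ell$.
\end{lemma}

\begin{corollary}\label{cor:transfer}
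For every $\delta\in(0,1/2]$ there is a constant $g>0$ with the following property. For every $\eps\in(0,1/2]$ there is a constant $C$ such that, if $p\ge Cd^3\log d$, then with probability at least $1-\delta$ the curve $M(\theta(t))$ is an $\eps$-trajectory on $[0,\infty)$ with $G(0)\in\PP_g$. Moreover $G_\pm(0)\succ0$ almost surely.
\end{corollary}

\section{Convergence of Over-parameterized QNNs}
We can now state when the kernel bound holds.

\begin{theorem}[Threshold for linear convergence]\label{thm:main}
For every training set $\mathcal S$ and spectrum $\Lambda$ there is a finite set $\X\subset(0,\infty)$ with the following property. Let $\gamma>0$ and $\delta\in(0,1/2]$, and assume \eqref{eq:room}. There are constants $C,c>0$ such that for $p\ge Cd^3\log d$, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] The loss $L(t)$ converges to the global minimum $L^*_\gamma$.
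\item[(b)] If $\gamma>\gamma_*$ and $\gamma\notin\X$, then for all $t\ge0$
\[
\K(t)\succeq cQ\qquad\text{and}\qquad L(t)\le L(0)e^{-ct}.
\]
\item[(c)] If $\gamma\le\gamma_*<\infty$, there is no $c'>0$ such that $\K(t)\succeq c'Q$ for all $t$.
\end{enumerate}
Moreover, at $\gamma=\gamma_*$ the asymptotic dynamics almost surely has $\limsup_{t\to\infty} t^2L(t)\ge1/(32m^2\gamma^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (b) rests on the following identity for the asymptotic dynamics:
\[
\frac d{dt}\log\big(\det G_+\det G_-\big)=-4\tr(RA)=4\gamma\,\frac{\partial f}{\partial\gamma}.
\]
By \eqref{eq:K}, the kernel can degenerate only if this determinant tends to zero. We show that, for all but finitely many $\gamma$, the derivative $\partial f/\partial\gamma$ is $O(\fro\Omega)$ near the global minima. The remaining change of the logarithm is then at most a constant times the length of the trajectory, which is finite.

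The threshold depends on the states as well as the labels. Two pure states with labels $1$ and $-1$ and overlap $\omega=|v_1^\dagger v_2|<1$ have $\gamma_*=(1-\omega^2)^{-1/2}$. The condition $n\le d/2$ for Pauli measurements also cannot be weakened. If $n>d/2$, then $\V$ meets the eigenspaces of $M$, so $\op A=\gamma$ for every circuit. If the $\rho_j$ span the Hermitians on $\V$, the only interpolating observable has norm $\gamma_*$. Zero loss is then unattainable for all $\gamma>\gamma_*$.

\paragraph{The exact sublinear rate}
Consider the setting of \cite[Theorem 3.2]{YCCW}: $\Lambda=\{\pm1\}$, $\gamma=1$ and $y_j=\pm1$. Let $\V_\pm$ be the span of the supports of the states labeled $\pm1$. Zero loss is attainable exactly when $\V_+\perp\V_-$. Otherwise Theorem~\ref{thm:main}(a) gives the positive limit of $L$. Define
\[
\Gamma=\min\big\{\|a\|^2:a\in\R^m,\ \rho(a)\succeq I\text{ on }\V\big\}\in(0,\infty).
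\]

\begin{theorem}[Exact sublinear rate]\label{thm:crit}
In this setting, assume $\V_+\perp\V_-$ and \eqref{eq:room}. The asymptotic dynamics almost surely satisfies
\[
\lim_{t\to\infty}t^2L(t)=\frac\Gamma{32m}.
\]
For all $\beta,\delta\in(0,1/2]$ there are constants $C,T$ such that for $p\ge Cd^3\log d$, with probability at least $1-\delta$, the QNN satisfies $|32mt^2L(t)/\Gamma-1|\le\beta$ for all $t\ge T$.
\end{theorem}

The proof is in Appendix~\ref{app:crit}. Orthogonal pure states have $\Gamma=m$, so $L(t)\sim1/(32t^2)$ for every $m\le d/2$. The earlier bound $L(t)\ge(c_0+c_1t)^{-2}$ applies to every ansatz but has no matching upper bound. At our learning rate it has $c_1\ge12m(d-1/d)$, so here it is too small by a factor of order at least $(md)^2$.

\paragraph{Application: orthogonal states}
For orthogonal pure states, the data used in the experiments of \cite{YCCW}, no $\gamma>1$ has to be excluded and the dependence on all parameters is explicit.

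\begin{theorem}[Orthogonal states]\label{thm:orth}
Let $M_0$ be a Pauli measurement. Let $\rho_1,\dots,\rho_m$ be orthogonal pure states with $m\le d/2$ and $|y_j|\le1$. Then the conclusion of Theorem~\ref{thm:main}(b) holds for every $\gamma>1$. Moreover, let $\mu=1-\gamma^{-2}$ and $\beta,\delta\in(0,1/2]$. Suppose that, for a large absolute constant $C$,
\[
d\ge C\beta^{-2}\Big(m+\log\frac1\delta\Big),\qquad
p\ge\frac{Cd^3m^2}{\beta^3\mu^5}\log\frac d{\beta\mu\delta}.
\]
Then with probability at least $1-\delta$, for all $t\ge0$,
\[
\lambda_{\min}(\K(t))\ge2(1-\beta)(\gamma^2-1),\qquad L(t)\le L(0)e^{-4(1-\beta)(\gamma^2-1)t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:orth}. The value $2(\gamma^2-1)$ is optimal, since it is the limit of the diagonal entries of $\K(t)$ when $y_j=\pm1$. For comparison, \cite[Theorem 4.4]{YCCW} needs $d$ of order $m^2/\mu$, and it concerns a uniformly sampled global minimum, which need not be the one that training finds.

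\section{Limitations and Outlook}
For the finitely many $\gamma\in\X$ above $\gamma_*$, we prove that $L\to0$ but not that the rate is linear. We have no example in which it fails to be. At $\gamma=\gamma_*$ with general labels, our lower bound on the loss is proved only for the asymptotic dynamics. The constants in Theorems~\ref{thm:main} and~\ref{thm:crit} come from compactness, so their dependence on the data is not explicit. We have not optimized the factor $d^3$ in the number of parameters. As in \cite{YCCW}, the gradients are exact and the fixed layers are Haar random. Shot noise and structured circuits remain to be studied.

\appendix
\section{Proofs for Section~\ref{sec:red}}\label{app:red}
We use the \L ojasiewicz gradient inequality \cite{Loj} in the following standard form.

\medskip\noindent\textbf{(\L)} \emph{A polynomial $F$ on a compact real algebraic manifold has finitely many critical values. For each $v\in\R$ there are $C>0$ and $\kappa\in[1/2,1)$ such that $|F-v|^\kappa\le C\|\nabla F\|$ wherever $|F-v|$ is small enough.}

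\subsection{Proof of Lemma~\ref{lm:red}}
The blocks $P_\lambda[M,\rho(a)]P_{\lambda'}=\gamma(\lambda-\lambda')P_\lambda\rho(a)P_{\lambda'}$ are mutually orthogonal, and $\rho(a)=\Pi\rho(a)\Pi$. This gives \eqref{eq:K}. Since $\Omega$ is anti-Hermitian,
\[
\dot f=-\tr(R[M,\Omega+\E])=\tr(\Omega(\Omega+\E))\le-(1-\eps)\fro\Omega^2 .
\]
Each $P_\lambda$ is a fixed polynomial in $M$, so $\dot P_\lambda=[P_\lambda,\Omega+\E]$. Any projection $P$ satisfies $\fro{[P,X]}\le\fro X$. This bounds $\dot G_\lambda$ and $\Xi_\lambda=\Pi[P_\lambda,\E]\Pi$. Compressing the identity
\[
[P_\lambda,\Omega]=(\gamma\lambda-M)RP_\lambda+P_\lambda R(\gamma\lambda-M)
\]
to $\V$ gives \eqref{eq:G}. If $\Lambda=\{\pm1\}$, then $Z=G_-^{-1}-I$ and $S_{-1}=-2\gamma G_+R$. So \eqref{eq:Z} follows from $\dot Z=-G_-^{-1}\dot G_-G_-^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lm:len}}\label{app:model}
We realize $\PP$ on a manifold that does not depend on $d$. Take the space $\bigoplus_{\lambda\in\Lambda}\V$, with the measurement $\bigoplus_\lambda\lambda I$ and with the data placed in one summand. Let $\mathsf U$ be its unitary group, with the Frobenius metric. Every $G\in\PP$ comes from some $U\in\mathsf U$: extend the isometry $v\mapsto(G_\lambda^{1/2}v)_\lambda$ to a unitary. In this model $f$ is a polynomial $F(U,\gamma)$. Its derivative along $Ue^{sX}$, for anti-Hermitian $X$, is $\tr(\Omega X)$. Therefore
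\begin{equation}\label{eq:F}
\|\nabla_UF\|=\fro\Omega,\qquad\gamma\,\partial_\gamma F=-\tr(RA).
\end{equation}
By (\L), there are finitely many critical values. Also, there is an integrable function $\psi$ on the range of $f$, continuous off those values, with $\psi(f)\fro\Omega\ge1$ whenever $f$ is not a critical value. At such times
\[
\fro\Omega\le\psi(f)\fro\Omega^2\le-2\psi(f)\dot f .
\]
The times at which the monotone function $f$ equals a given critical value form an interval, and $\Omega=0$ in its interior. So the length is at most $2\int\psi$. As $\fro{\dot G_\lambda}\le2\fro\Omega$, the tuple $G(t)$ converges. Its limit is critical because $\fro\Omega$ is integrable. \qed

\subsection{Proof of Lemma~\ref{lm:fin}}\label{app:finite}
By Haar invariance we may take $\theta(0)=0$. Rescaling $H$ does not change $M(\theta(t))$, so we may also take $\tr H^2=d^2-1$. Then $\op H\le d$.

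The products $U_{l-1}\cdots U_0$ are independent and Haar distributed. Put
\[
\bar H_l=(U_{l-1}\cdots U_0)^\dagger H(U_{l-1}\cdots U_0),\quad
V_l=e^{-i\theta_{l-1}\bar H_{l-1}}\cdots e^{-i\theta_1\bar H_1},\quad H_l=V_l^\dagger\bar H_lV_l .
\]
Then $U(\theta)=U(0)V_{p+1}$, $\partial_lM=i[H_l,M]$ and $\dot\theta_l=\frac1p\tr(H_l\,i\Omega)$. On traceless Hermitians define the symmetric operator $\Y_\theta(X)=\frac1p\sum_l\tr(H_lX)H_l$. We obtain
\begin{equation}\label{eq:Y}
\dot M=[M,-i\Y_\theta(i\Omega)],\qquad p\|\dot\theta\|^2=\langle i\Omega,\Y_\theta(i\Omega)\rangle .
\end{equation}
It suffices to show that, with probability $1-\delta$, we have $\op{\Y_\theta-\mathrm{Id}}\le\eps$ on the whole ball $\sqrt p\|\theta\|\le2\ell$. Indeed, inside the ball \eqref{eq:Y} then gives an $\eps$-trajectory with $\sqrt p\|\dot\theta\|\le\sqrt2\fro\Omega$. Reaching the boundary takes length at least $\sqrt2\ell$.

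The adjoint representation of $SU(d)$ is irreducible. Hence the rank-one operator $X\mapsto\tr(\bar H_lX)\bar H_l$, of norm $d^2-1$, has mean $\mathrm{Id}$. Split $\{1,\dots,p\}$ into $k=\lceil100d\ell/\eps\rceil$ intervals with sizes between $p/(2k)$ and $2p/k$. The matrix Chernoff bound \cite[Theorem 1.1]{Tro} shows that an interval $J$ satisfies
\begin{equation}\label{eq:block}
\Big|\frac1{|J|}\sum_{l\in J}\tr(\bar H_lX)^2-\fro X^2\Big|\le\frac\eps4\fro X^2\quad\text{for all traceless Hermitian }X,
\end{equation}
except with probability $2d^2\exp(-|J|\eps^2/(48d^2))$. By the choice of $p$, all $k$ intervals satisfy \eqref{eq:block} with probability at least $1-\delta$.

On this event fix $\theta$ in the ball and a traceless Hermitian $X$ with $\fro X=1$. Put $X_l=V_lXV_l^\dagger$. Then $\tr(H_lX)=\tr(\bar H_lX_l)$ and $\fro{X_{j+1}-X_j}\le2d|\theta_j|$. Let $a(l)$ be the first index of the interval containing $l$. Telescope $X_l-X_{a(l)}$ and apply \eqref{eq:block} to each increment. The triangle inequality in $\R^J$ gives
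\[
\Big(\sum_{l\in J}\tr\big(\bar H_l(X_l-X_{a(l)})\big)^2\Big)^{1/2}
\le\sqrt{2|J|}\sum_{j\in J}2d|\theta_j|\le2\sqrt2\,d\,|J|\Big(\sum_{j\in J}\theta_j^2\Big)^{1/2}.
\]
Now sum the squares over the intervals. The vectors $p^{-1/2}(\tr(\bar H_lX_l))_l$ and $p^{-1/2}(\tr(\bar H_lX_{a(l)}))_l$ differ by at most $8\sqrt2\,d\ell/k\le\eps/8$. By \eqref{eq:block}, the norm of the second is within $\eps/4$ of $1$. The squared norm of the first, which is $\langle X,\Y_\theta X\rangle$, is therefore within $\eps$ of $1$. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}\label{app:init}
Apply Lemma~\ref{lm:fin} with failure probability $\delta/2$ and with $\ell$ from Lemma~\ref{lm:len}. The second alternative is then impossible.

The matrix $M(\theta(0))$ is a Haar conjugate of $\gamma M_0$. So $G_\pm(0)$ have the joint law of $\Sigma^{-1/2}\Sigma_\pm\Sigma^{-1/2}$. Here $\Sigma=X^\dagger X$ for a $d\times n$ standard complex Gaussian matrix $X$, and $\Sigma_\pm=X_\pm^\dagger X_\pm$ for disjoint sets of $d_\pm\ge\max\{n,\nu d\}$ rows. Thus
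\[
\lambda_{\min}(G_\pm(0))\ge\nu\,\frac{\lambda_{\min}(\Sigma_\pm)/d_\pm}{\tr\Sigma/d}.
\]
The denominator has mean $n$. The numerator is almost surely positive for each $d_\pm\ge n$, and it tends to $1$ in probability as $d_\pm\to\infty$. So some $g=g(n,\nu,\delta)>0$ gives $G(0)\in\PP_g$ with probability $1-\delta/2$, uniformly in $d$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Helper lemmas}
\begin{lemma}[Growth]\label{lm:growth}
Let $S(t)$ be continuous and converge to a Hermitian $\bar S$. If $\dot X=SX+XS^\dagger$ and $X(0)\succ0$, then $X(t)\succ0$ for all $t$, and $\liminf_{t\to\infty}t^{-1}\log\op{X(t)}\ge2\lambda_{\max}(\bar S)$.
\end{lemma}
\begin{proof}
We have $X=\Phi X(0)\Phi^\dagger$, where $\Phi$ is the invertible fundamental matrix of $\dot v=Sv$. Take $b<\lambda_{\max}(\bar S)$ that is not an eigenvalue of $\bar S$, and let $\chi=v^\dagger(\bar S-b)v$. For $t$ beyond some $t_0$ that does not depend on the solution $v$,
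\[
\dot\chi=2b\chi+2\|(\bar S-b)v\|^2+o(1)\|v\|^2\ge2b\chi .
\]
Choose $v(t_0)$ to be a top eigenvector of $\bar S$, so that $\chi(t_0)>0$. Then $\op{\Phi(t)}^2\ge ce^{2bt}$ for some $c>0$ and all $t\ge t_0$. Let $b\uparrow\lambda_{\max}(\bar S)$.
\end{proof}

\begin{lemma}[Global convergence]\label{lm:global}
If $G_\pm(0)\succ0$, then the asymptotic dynamics has $L(t)\to L^*_\gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:len}, $G(t)$ converges to a critical point. Let $\bar A$ and $\bar R$ be the limits of $A$ and $R$. Compressing $[M,R]=0$ to $\V$ shows that they commute. So $S_{\pm1}$ converges to the Hermitian matrix $(\pm\gamma-\bar A)\bar R$. As $G_\pm$ is bounded, \eqref{eq:G} and Lemma~\ref{lm:growth} give $(\pm\gamma-\bar A)\bar R\preceq0$.

Since $\op{\bar A}\le\gamma$, it follows that $\bar A=\gamma$ on the positive eigenspaces of $\bar R$, and $\bar A=-\gamma$ on the negative ones. Hence $\tr(\bar R\bar A)=\gamma\tr|\bar R|\ge\tr(\bar RB)$ whenever $\op B\le\gamma$. As a function of $A$, $f$ is convex with gradient $-R$. Thus $f(B)\ge f(\bar A)-\tr(\bar R(B-\bar A))\ge f(\bar A)$.
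\end{proof}

\begin{lemma}[The derivative in $\gamma$]\label{lm:thom}
There is a finite set $\X$, depending only on $\mathcal S$ and $\Lambda$, with the following property. For each positive $\gamma\notin\X$ there are $C_1,\alpha_0>0$ such that $|\tr(RA)|\le C_1\fro\Omega$ at every $G\in\PP$ with $f<\alpha_0$.
\end{lemma}
\begin{proof}
We work on the manifold $\mathsf U$ of Appendix~\ref{app:model} and use three standard facts \cite{vdD}. First, sets defined from polynomial inequalities by quantifiers are semialgebraic, and semialgebraic subsets of $\R$ are finite unions of points and intervals. Second, a semialgebraic family of non-empty sets has a semialgebraic selection. Third, in a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, on each of which the function is $C^1$ and monotone.

For $\alpha,\beta>0$ define
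\[
J(\alpha,\beta)=\big\{\gamma>0:\text{ some }U\in\mathsf U\text{ has }F(U,\gamma)=\alpha\text{ and }\|\nabla_UF\|<\beta|\partial_\gamma F|\big\}.
\]
Select a witness $U(\gamma;\alpha,\beta)$ semialgebraically. Its real coordinates lie in $[-1,1]$. By the third fact, $\int_{J(\alpha,\beta)}\fro{\partial_\gamma U}\,d\gamma\le N$ for some $N$ independent of $\alpha$ and $\beta$. Differentiating $F(U(\gamma;\alpha,\beta),\gamma)=\alpha$ on each interval gives
\[
|\partial_\gamma F|\le\|\nabla_UF\|\,\fro{\partial_\gamma U}\le\beta|\partial_\gamma F|\,\fro{\partial_\gamma U}.
\]
A witness has $\partial_\gamma F\ne0$, so $\fro{\partial_\gamma U}\ge1/\beta$. Hence $J(\alpha,\beta)$ has Lebesgue measure at most $N\beta$.

Let $\X$ be the set of $\gamma$ such that, for every $\beta>0$, the set $\{\alpha>0:\gamma\in J(\alpha,\beta)\}$ accumulates at $0$. That set is semialgebraic, so it then contains $1/k$ for all large $k$. Thus $\X\subseteq\liminf_kJ(1/k,\beta)$. By Fatou's lemma, $\X$ has measure at most $N\beta$ for every $\beta$. Being semialgebraic and null, $\X$ is finite.

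For $\gamma\notin\X$ there are $\beta,\alpha_0>0$ such that $\beta|\partial_\gamma F|\le\|\nabla_UF\|$ whenever $0<F<\alpha_0$. This also holds when $F=0$, since then $R=0$. Now use \eqref{eq:F}.
\end{proof}

\subsection{Proof of the theorem}
Take $\X$ from Lemma~\ref{lm:thom}. By Corollary~\ref{cor:transfer}, it suffices to fix $g>0$ and prove (a)--(c) for all $\eps$-trajectories starting in $\PP_g$, where $\eps$ is a small constant.

For $\eps=0$, equation \eqref{eq:G} is a polynomial differential equation on the compact convex set $\PP$. Gr\"onwall's inequality therefore gives the following comparison.
\begin{quote}
$(\ast)$ For each $T$ there is a constant $C_T$ such that, on $[0,T]$, the tuple $G(t)$ of an $\eps$-trajectory stays within $C_T\eps$ of the asymptotic one with the same start.
\end{quote}

\paragraph{Part (a)}
The minimum of $f$ on $\PP$ is $f^*=mL^*_\gamma$, since any $B$ with $\op B\le\gamma$ arises from $G_\pm=(I\pm B/\gamma)/2$. Choose $\alpha>0$ so that $(f^*,f^*+\alpha]$ contains no critical value. In case (b), also require $\alpha<\alpha_0$.

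For the asymptotic dynamics, $f(t)$ is continuous in $G(0)$ and decreases to $f^*$ by Lemma~\ref{lm:global}. Dini's theorem on $\PP_g$ gives a time $T$ with $f(T)\le f^*+\alpha/2$ for every start. By $(\ast)$, $\eps$-trajectories have $f(T)\le f^*+\alpha$ when $\eps$ is small. Their loss decreases to a critical value by Lemma~\ref{lm:len}, and this value must be $f^*$.

\paragraph{Part (b)}
Here $f^*=0$. Let $D=\det G_+\det G_-$. Since $0\preceq G_\pm\preceq I$, we have $D\le\lambda_{\min}(G_+)\lambda_{\min}(G_-)\le\lambda_{\min}(G_\pm)$. While $D>0$, equation \eqref{eq:G} gives
\begin{equation}\label{eq:D}
\dot D/D=-4\tr(RA)+\tr(G_+^{-1}\Xi_{1})+\tr(G_-^{-1}\Xi_{-1}).
\end{equation}
We have $D(0)\ge g^{2n}$, and $\tr(RA)$ is bounded on $\PP$. So asymptotic trajectories satisfy $D\ge2D_1$ on $[0,T]$ for a constant $D_1>0$. By $(\ast)$, $\eps$-trajectories satisfy $D\ge D_1$ there when $\eps$ is small.

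For $t\ge T$, Lemma~\ref{lm:thom} applies. Using $\fro{G_\pm^{-1}}\le\sqrt n/D$ in \eqref{eq:D}, we get
\[
\dot D\ge-(4C_1D+2\sqrt n\,\eps)\fro\Omega .
\]
The length is at most $\ell$, so as long as $D$ is positive,
\[
D(t)\ge D_1e^{-4C_1\ell}-2\sqrt n\,\eps\ell .
\]
None of $D_1,C_1,\ell$ depends on $\eps$. For small $\eps$ we conclude that $D(t)\ge D_2:=\frac12D_1e^{-4C_1\ell}$ for all $t\ge0$.

Keeping only the terms $(\lambda,\lambda')=(1,-1)$ and $(-1,1)$ in \eqref{eq:K} gives
\[
a^T\K a\ge8\gamma^2\tr\big(G_+\rho(a)G_-\rho(a)\big)\ge8\gamma^2D_2\,a^TQa .
\]
Since $\gamma_*<\infty$, the residual has the form $(\tr(\rho_jB))_j$, so it lies in the range of $Q$. Let $\lambda_Q$ be the smallest positive eigenvalue of $Q$. Then $\dot f\le-\frac12r^T\K r\le-8\gamma^2D_2\lambda_Qf$, which proves (b).

\paragraph{Part (c)}
By \eqref{eq:K} and Lemma~\ref{lm:len}, $\K(t)$ has a limit $\bar K$. It suffices to find $a$ with $a^T\bar Ka=0<a^TQa$. If $\gamma<\gamma_*$, take the limiting residual. It is non-zero and lies in the range of $Q$, and the limit point is critical.

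Now let $\gamma=\gamma_*$. The linear functional $\rho(a)\mapsto a\cdot y$ is well defined. By the Hahn--Banach theorem, its norm with respect to the trace norm is $\gamma_*$. So some $W=\rho(a)$ has $\tr|W|=1$ and $a\cdot y=\gamma$. By (a), the limit has $r=0$ and hence $\tr(WM)=\gamma$. This is the maximum of $\tr(WM)$ over $\mathsf U$, so $[M,W]=0$ there. Thus $a^T\bar Ka=0$, while $a^TQa=\tr W^2>0$.

\paragraph{The lower bound at $\gamma_*$}
Split this $W$ as $W_+-W_-$ into its positive and negative parts. Since $\gamma\mp A\succeq2\gamma G_\mp\succeq2\gamma DI$,
\[
\|a\|\|r\|\ge a\cdot r=\tr\big(W_+(\gamma-A)\big)+\tr\big(W_-(\gamma+A)\big)\ge2\gamma D .
\]
Put $k=4\gamma\sqrt m$ and $\varphi(t)=\int_0^t\|r\|$. For the asymptotic dynamics, \eqref{eq:D} and $|\tr(RA)|\le\gamma\sqrt m\|r\|$ give $D(t)\ge D(0)e^{-k\varphi(t)}$. Almost surely $D(0)>0$, so the derivative of $e^{k\varphi}$ is bounded below by a positive number. Therefore $\varphi(t)\ge k^{-1}\log t-O(1)$. This forces $\limsup t\|r\|\ge1/k$, that is, $\limsup t^2L\ge1/(32m^2\gamma^2)$. \qed

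\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
\paragraph{A homogeneous model}
Consider an $\eps$-trajectory with $G_\pm(0)\succ0$. In the decomposition $\V=\V_+\oplus\V_-$, write
\[
A=\begin{pmatrix}I-E_+&\sqrt2\,w\\ \sqrt2\,w^\dagger&-I+E_-\end{pmatrix},\qquad R=R_+\oplus(-R_-).
\]
Here $R_\pm=\sum_{y_j=\pm1}s_j\rho_j$, and $s_j=y_jr_j=\tr(\rho_jE_\pm)$ for $y_j=\pm1$. If a class is empty, its blocks are omitted. The diagonal blocks of $A^2\preceq I$ give $ww^\dagger\preceq E_+$ and $w^\dagger w\preceq E_-$. So at each time there are square matrices $x,z$ with
\[
E_+=xx^\dagger+ww^\dagger,\qquad E_-=zz^\dagger+w^\dagger w .
\]
We never differentiate $x$ or $z$ in time. Let $\xi=(x,z,w)$ and $u=\|\xi\|^2=\tr E_++\tr E_--\fro w^2$, a bounded polynomial function of $A$. Each $s_j$ is a quadratic form $\phi_j(\xi)$. Thus $f=h(\xi)$ for the homogeneous quartic $h=\frac12\sum_j\phi_j^2$, whose gradient is
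\[
\nabla h=2(R_+x,\ R_-z,\ R_+w+wR_-).
\]
Since $M^2=I$, we have $\dot A=2(R-ARA)+\Pi[M,\E]\Pi$ and $\fro\Omega^2=2\tr(R^2-RARA)$. Expanding the latter gives $\fro\Omega^2=\|\nabla h\|^2+O(u^4)=O(u^3)$. So the error term in $\dot A$ is $O(\eps u^{3/2})$. Its diagonal blocks are even $O(\eps u^2)$. This is because $[M,\E]=[M\mp I,\E]$, and the projection $\Pi_\pm$ onto $\V_\pm$ satisfies $\fro{(M\mp I)\Pi_\pm}^2=2\tr E_\pm\le2u$. Hence
\begin{align*}
\dot E_+&=-2\{R_+,E_+\}-4wR_-w^\dagger+O((u+\eps)u^2),\\
\dot E_-&=-2\{R_-,E_-\}-4w^\dagger R_+w+O((u+\eps)u^2),\\
\dot w&=-2(R_+w+wR_-)+O((u+\eps)u^{3/2}).
\end{align*}
The main terms are the derivatives of $E_+,E_-,w$, as functions of $\xi$, in the direction $-\nabla h$. By Euler's identity it follows that
\begin{equation}\label{eq:su}
\dot s_j=-\langle\nabla\phi_j,\nabla h\rangle+O((u+\eps)u^2),\qquad\dot u=-8h+O((u+\eps)u^2).
\end{equation}
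In particular $\dot u=O(u^2)$, so $u$ stays positive.

Put $\hat\xi=\xi/\sqrt u$, $\sigma=s/u$ and $q=f/u^2=h(\hat\xi)=\frac12\|\sigma\|^2$. Let $\zeta=\nabla h(\hat\xi)-4q\hat\xi$ be the gradient of $h$ on the unit sphere. A prime denotes the derivative in the time $\tau=\int_0^tu$. Then \eqref{eq:su} becomes
\begin{equation}\label{eq:sphere}
\begin{gathered}
u'/u=-\tfrac d{dt}(1/u)=-8q+O(u+\eps),\\
\sigma_j'=-\langle\nabla\phi_j(\hat\xi),\zeta\rangle+O(u+\eps),\qquad q'=-\|\zeta\|^2+O(u+\eps).
\end{gathered}
\end{equation}
If $\rho(a)\succeq I$, then $u\le\tr E_++\tr E_-\le a\cdot s\le\|a\|\|s\|$. So at all times
\begin{equation}\label{eq:q}
q\ge q_*:=1/(2\Gamma).
\end{equation}

\paragraph{The asymptotic dynamics}
Let $\eps=0$. Lemma~\ref{lm:global} gives $f\to0$, so $u\to0$ by \eqref{eq:q}. By \eqref{eq:sphere}, $u$ is then of order $1/t$. Thus $\tau\to\infty$, and eventually $u'\le-4q_*u$. For a large constant $C_2$, the function $\tilde q=q+C_2u$ eventually satisfies $\tilde q'\le-\|\zeta\|^2-u$. It decreases strictly to a limit $\bar q\ge q_*$, and $q\to\bar q$.

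Applying (\L) to $h$ on the sphere gives $(\tilde q-\bar q)^\kappa\le C(\|\zeta\|+\sqrt u)$ for large $\tau$. Consequently
\[
-\big((\tilde q-\bar q)^{1-\kappa}\big)'\ge c(\|\zeta\|+\sqrt u).
\]
So $\|\zeta\|+\sqrt u$ is integrable in $\tau$. By \eqref{eq:sphere}, $\sigma$ converges to some $\bar\sigma$ with $\|\bar\sigma\|^2=2\bar q$. Write $\bar R_\pm=\lim R_\pm/u$.

We now identify $\bar q$. By Lemma~\ref{lm:growth}, $G_\pm(t)\succ0$. Let $Z_+$ be the $\V_+$ block of $Z$. As $R$ is block diagonal, \eqref{eq:Z} gives $(Z_+^{-1})'=-2\{R_+/u,Z_+^{-1}\}$. The $\V_+$ block of $(I+Z)^{-1}=G_-$ is $E_+/2$. By the Schur complement formula, $(I+Z_+)^{-1}\preceq E_+/2$, and so $\op{Z_+^{-1}}=O(u)$ for large $\tau$. Lemma~\ref{lm:growth}, in the time $\tau$, now gives
\[
-4\lambda_{\min}(\bar R_+)\le\lim_{\tau\to\infty}\tau^{-1}\log u=-8\bar q .
\]
The symmetry $(M,y)\mapsto(-M,-y)$ gives the same bound for $\bar R_-$. Hence $a=\bar\sigma/(2\bar q)$ satisfies $\rho(a)\succeq I$, and $\Gamma\le\|a\|^2=1/(2\bar q)$. Together with \eqref{eq:q}, this shows $\bar q=q_*$. Therefore $tu\to1/(8q_*)$, and $t^2f=q(tu)^2\to1/(64q_*)=\Gamma/32$.

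\paragraph{Finite circuits}
Take $g$ from Corollary~\ref{cor:transfer}, and let $\beta'$ be a small absolute multiple of $\beta$. Choose $q_1\in(q_*,(1+\beta')q_*)$ that is not a critical value of $h$ on the sphere. Then $\|\zeta\|^2\ge c_1>0$ whenever $q=q_1$. Choose $u_1$ and $\eps$ so small that the errors in \eqref{eq:sphere} are below $\min\{c_1,\beta'q_*\}$ for $u\le u_1$. In that range $u$ decreases, and $q'<0$ whenever $q=q_1$. So no $\eps$-trajectory leaves the relatively open set
\[
\mathcal N=\{G\in\PP:0<u<u_1,\ q<q_1\}.
\]
Every asymptotic trajectory from $\PP_g$ enters $\mathcal N$. By compactness there is a time $T_1$ at which they all lie in one compact subset of $\mathcal N$. By $(\ast)$, after decreasing $\eps$, the same is true of all $\eps$-trajectories from $\PP_g$.

For $t\ge T_1$ we then have $q=(1+O(\beta'))q_*$ and $\frac d{dt}(1/u)=8(1+O(\beta'))q_*$, with absolute implied constants. As $1/u(T_1)$ is bounded by a constant, $t^2f=(1+O(\beta'))\Gamma/32$ for all $t$ beyond a constant $T$. Corollary~\ref{cor:transfer} completes the proof. \qed

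\section{Proof of Theorem~\ref{thm:orth}}\label{app:orth}
\begin{lemma}\label{lm:orth}
In the setting of Theorem~\ref{thm:orth}, let $b>b_0\ge1$ and $12\eps b^3\sqrt m\,\mu^{-3/2}<\log(b/b_0)$. Every $\eps$-trajectory with $b_0^{-1}I\preceq Z(0)\preceq b_0I$ satisfies $\K(t)\succeq2(\gamma^2-1)b^{-2}I$ throughout, and its length is at most $3b\sqrt{m/\mu}$.
\end{lemma}
\begin{proof}
Use the training states as a basis of $\V$. Then $R$ and $N(t)=\exp(4\gamma\int_0^tR)$ are diagonal. Work on the maximal initial interval on which
\begin{equation}\label{eq:sand}
b^{-1}N\preceq Z\preceq bN .
\end{equation}
Since $G_-=(I+Z)^{-1}$ and $G_+=(I+Z^{-1})^{-1}$, on this interval
\[
G_+\succeq N(b+N)^{-1},\qquad G_-\succeq(I+bN)^{-1}.
\]
Put $k=\frac{\gamma+1}{\gamma-1}$, so that $2+k+1/k=4/\mu$. If $N_{jj}>bk$, then $(G_+)_{jj}>\frac{\gamma+1}{2\gamma}$. This means $A_{jj}>1$, so $r_j<0$ and $N_{jj}$ decreases. In the same way, $N_{jj}$ increases if it is below $1/(bk)$. As $N(0)=I$, all $N_{jj}$ stay in $[1/(bk),bk]$. It follows that
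\[
\frac{(b+N_{jj})(1+bN_{jj})}{N_{jj}}\le1+b^2+b^2k+\frac1k\le\frac{4b^2}\mu,\qquad
(G_+G_-)^{-1}=2I+Z+Z^{-1}\preceq\frac{4b^2}\mu I .
\]
The first bound and \eqref{eq:K} give $\K\succeq2\gamma^2\mu b^{-2}I$, as claimed. Hence
\[
\frac d{dt}\|r\|\le-\frac{\fro\Omega^2}{2\|r\|}\le-\frac{\gamma\sqrt{2\mu}}{2b}\fro\Omega .
\]
Since $\|r(0)\|\le2\gamma\sqrt m$, the length is at most $3b\sqrt{m/\mu}$.

It remains to show that \eqref{eq:sand} persists. The second bound gives $G_-^{-2}=Z(G_+G_-)^{-1}\preceq(4b^2/\mu)Z$. By \eqref{eq:Z}, the derivative of $\tilde Z=N^{-1/2}ZN^{-1/2}$ lies between $\pm(4b^2/\mu)\eps\fro\Omega\,\tilde Z$. So for each $v\neq0$, the quantity $\log(v^\dagger\tilde Zv)$ changes in total by at most $12\eps b^3\sqrt m\,\mu^{-3/2}<\log(b/b_0)$. Thus \eqref{eq:sand} holds with a fixed margin, and the interval is the whole domain of the trajectory.
\end{proof}

For the first assertion of the theorem, take $g$ from Corollary~\ref{cor:transfer}. Apply Lemma~\ref{lm:orth} with $b_0=1/g$, $b=2b_0$ and a small constant $\eps$, and use $\dot f\le-(1-\eps)r^T\K r$.

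For the second assertion, recall the following bound \cite[Section 5.3]{Ver}. With probability $1-\delta/4$, the singular values of a $(d/2)\times m$ standard Gaussian matrix lie within $O(\sqrt m+\sqrt{\log(1/\delta)})$ of $\sqrt{d/2}$. By the condition on $d$, with probability $1-\delta/2$ the matrices $2\Sigma_\pm/d$ of Appendix~\ref{app:init} have spectra in $[e^{-\beta/16},e^{\beta/16}]$. Then $e^{-\beta/8}G_-(0)\preceq G_+(0)\preceq e^{\beta/8}G_-(0)$. So Lemma~\ref{lm:orth} applies with
\[
b_0=e^{\beta/8},\qquad b=e^{\beta/4},\qquad\eps=\frac{\beta\mu^{3/2}}{200\sqrt m}.
\]
It bounds the length by $\ell=4\sqrt{m/\mu}$. The condition on $p$ lets us apply Lemma~\ref{lm:fin} with these $\eps,\ell$ and failure probability $\delta/2$. Its second alternative is excluded, so the QNN is an $\eps$-trajectory for all time. Finally, $(1-\eps)b^{-2}\ge1-\beta$ and $\dot f\le-2(1-\eps)\lambda_{\min}(\K)f$. These give both stated bounds. \qed

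\end{document}
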